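# One Prior for All Linear Functionals: Posterior Normality beyond the Square-Root Dimension under a Bernstein Condition, and an Obstruction in Curved Families

Claude

*Autonomous unpublished manuscript*

We consider $p$-dimensional exponential families on a convex parameter set whose standardized observations satisfy Bernstein's moment condition in every direction, with a bounded constant. We construct a prior that depends only on the family and the sample size $n$. If $p/n\to0$, then under this prior the posterior of every linear functional of the natural parameter is asymptotically normal in total variation, with efficient centring and variance, uniformly away from the boundary. For this class of families no prior allows a weaker growth condition, and the flat and Jeffreys priors can fail when $p\asymp\sqrt n$.

We also give a necessary condition for the existence of such a prior in any dominated model with a smooth, well conditioned information matrix and $p\asymp\sqrt n$. In that range it excludes every prior in a Gaussian instrumental variables model, although one estimator there is efficient for all linear functionals whenever $p/n\to0$.

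*AMS subject classifications:* primary 62F15, 62E20.

*Key words and phrases:* Bernstein–von Mises theorem, exponential family, increasing dimension, instrumental variables, Laplace expansion.

## 1. INTRODUCTION

The Bernstein–von Mises theorem allows credible intervals to be read as efficient confidence intervals. Ghosal [9], building on Portnoy [18], proved it for exponential families whose dimension $p$ grows with the sample size $n$. With bounded standardized moments and a well conditioned information matrix, his growth condition is essentially $p^3(\log p)/n\to0$. Related results are in Boucheron and Gassiat [3], Belloni and Chernozhukov [1] and Panov and Spokoiny [16]. Katsevich [12] reached $p^2/n\to0$.

At $p\asymp\sqrt n$ a real difficulty appears. The centre of the posterior can have a bias of order $p/n$, which is then as large as its standard deviation. Consistency of the maximum likelihood estimate, by contrast, needs only $p/n\to0$ [9, Theorem 2.1]. Frequentist bias corrections work in nearly all of the intermediate range; see Koltchinskii [14]. We ask whether a genuine posterior can do the same, with a prior chosen without knowledge of the data, the true parameter or the linear functional of interest.

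For full exponential families under a Bernstein condition, it can. Theorem 2.1 gives a prior for which the error in the normal approximation of any linear functional is at most $CB\sqrt{(p+\log n)/n}$, where $B$ is the Bernstein constant and $C$ is absolute. Our moment condition is stronger than that of [9], and our conclusion concerns marginals rather than the whole vector. In return, for bounded $B$ the growth condition becomes $p/n\to0$. Proposition 3.1 shows that no prior can improve on this over the class considered.

For curved families the answer can be negative. Theorem 2.2 assumes a smooth, well conditioned information matrix and $p=O(\sqrt n)$. It shows that a successful prior can exist only if a vector field computed from the information has circulation $o(\sqrt n)$. The prior need not be smooth or have a density. In a Gaussian instrumental variables model with $p\asymp\sqrt n$, this rules out every prior.

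Several ingredients have precedents. The first term of our prior is the asymptotically unbiased prior of Hartigan [10]. For fixed dimension and smooth priors, the vector field of Theorem 2.2 and its integrability condition appear in Sakai *et al.* [21]. Our construction aims at a uniform marginal law for the sufficient statistic, which is Bayes's own postulate as read by Stigler [23]. It uses the saddlepoint series of Daniels [7].

Laplace expansions in growing dimension were studied by Shun and McCullagh [22] and Tang and Reid [24]. Katsevich and Katsevich [13] treat any fixed order. We need orders growing with $n$, and obtain them by expanding a Langevin equation, an idea of Parisi and Wu [17]. The proof of Theorem 2.2 applies Kolmogorov's cycle criterion to the symmetric chain studied by Eaton [8].

Theorems for a single functional are given by Castillo and Rousseau [5] and Rosa [20]. Bickel and Ritov [2] and Ritov *et al.* [19] found limits to simultaneous efficiency in white noise, and those limits also affect rate-optimal frequentist plug-in estimators. In our example an efficient plug-in estimator exists, so the failure is specific to Bayes's rule.

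Section 2 contains the two theorems and their proofs. Section 3 treats Gaussian concentration models and sharpness, and Section 4 treats instrumental variables. The lemmas are proved in the appendix.

## 2. MAIN RESULTS

Let $x_1,\dots,x_n$ be independent with density

$$f(x;\theta)=\exp[x^T\theta-\psi(\theta)] \tag{2.1}$$

with respect to a measure on $\mathbb R^p$ that is not carried by a hyperplane. The parameter set $\Theta$ is an open convex subset of $\{\psi<\infty\}$. All these objects may depend on $n$. Put $\mu(\theta)=\nabla\psi(\theta)$, $F(\theta)=\nabla^2\psi(\theta)$ and $\bar x=n^{-1}\sum x_i$.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\mathbb B(r)$ for the ball of radius $r$ about the origin in $\mathbb C^p$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. Cauchy's estimates on $\mathbb B(r)$ follow by restriction to complex lines, so they do not involve $p$.

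*Condition* (B). There is a $B=B_n\ge1$ such that, for all $\theta\in\Theta$, unit vectors $a$ and integers $m\ge3$,

$$E_\theta\big|a^TF(\theta)^{-1/2}(x_1-\mu(\theta))\big|^m\le\tfrac12\,m!\,B^{m-2}.$$

To motivate the prior, suppose that $\bar x$ has a smooth density $\exp[n(x^T\theta-\psi(\theta)-S(x))]$. Integration by parts suggests that $\nabla S(\bar x)$ is unbiased for $\theta$. Under the prior $e^{n(\psi-\Phi)}$, the posterior mean is $\nabla S(\bar x)$ if the marginal density of $\bar x$ is constant. This requires $e^{nS}$ to be the Laplace transform of $e^{-n\Phi}$, just as $e^{n\psi}$ is that of $e^{-nS}$. We therefore wish to invert the Laplace transform twice. Exact solutions need not exist, but formal series solutions do.

Let $\Psi$ be smooth with positive definite Hessian near a point $\theta_*$. Let $\chi$ be a smooth cutoff with small support that equals one near $\theta_*$. For $x$ near $\nabla\Psi(\theta_*)$, Laplace's method gives

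$$\tau\log\Big[(2\pi\tau)^{-p/2}\int\chi(\theta)\,e^{(x^T\theta-\Psi(\theta))/\tau}d\theta\Big]\sim\sum_{k\ge0}\tau^kL_k\Psi(x),\qquad\tau\downarrow0. \tag{2.2}$$

The expansion can be differentiated termwise and is locally uniform in smooth parameters. Here $L_0\Psi$ is the Legendre transform $\Psi^*$. At the point $\theta$ with $\nabla\Psi(\theta)=x$ we have $L_1\Psi(x)=-\frac12\log\det\nabla^2\Psi(\theta)$. The later coefficients are polynomials in the inverse Hessian and the higher derivatives at that point.

For a formal series $\Psi=\sum_k\tau^k\Psi_k$ with $\nabla^2\Psi_0$ positive definite, put $\Psi^K_\tau=\sum_{k\le K}\tau^k\Psi_k$. Define the formal series $\mathcal L_\pm\Psi$ by requiring, for every $K$,

$$\mathcal L_\pm\Psi=\sum_{k\le K}(\pm\tau)^kL_k\Psi^K_\tau\pmod{\tau^{K+1}}.$$

Set

$$S=\mathcal L_-\psi,\qquad\Phi=\mathcal L_-S .$$

These operations are local, so every $\Phi_k$ is defined throughout $\Theta$. We have $\Phi_0=\psi$ and $\Phi_1=-\log\det F$. Let $\Pi_K$ be the prior on $\Theta$ with density

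$$\pi_K(\theta)\propto\exp\Big[-\sum_{k=1}^Kn^{1-k}\Phi_k(\theta)\Big]. \tag{2.3}$$

Thus $\pi_0$ is flat and $\pi_1\propto\det F$. The prior is proper if $\Theta$ has compact closure in the interior of $\{\psi<\infty\}$. When a posterior is undefined, its distance from any probability law is counted as one.

Throughout, put

$$N=\lceil\log n\rceil,\qquad q=p+N,\qquad\varepsilon=B\sqrt{q/n}.$$

**THEOREM 2.1.** *There are absolute constants $c,C$ with the following property. Assume Condition* (B), *$\varepsilon\le c$ and $0\le K\le N$. Let $\theta_0\in\Theta$, write $\mu=\mu(\theta_0)$ and $F=F(\theta_0)$, and suppose that*

$$\{\theta:\|F^{1/2}(\theta-\theta_0)\|\le C\sqrt{q/n}\}\subset\Theta. \tag{2.4}$$

*Then, for every $\nu\times p$ matrix $A$ of rank $\nu$,*

$$\begin{aligned}E_{\theta_0}\Big\|\Pi_K(A\theta\in\cdot\mid x_1,\dots,x_n)-N_\nu\big(A\theta_0+AF^{-1}(\bar x-\mu),\,n^{-1}AF^{-1}A^T\big)\Big\|_{TV}\\ \le C\sqrt\nu\,\varepsilon+\sqrt n\,(C\varepsilon)^{2K+2}.\end{aligned} \tag{2.5}$$

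*For $K=N$ the second term may be omitted.*

We first standardize at $\theta_0$. Put

$$z=BF^{1/2}(\theta-\theta_0),\qquad X=BF^{-1/2}(\bar x-\mu),\qquad t=B^2/n,$$

so that $qt=\varepsilon^2$. Replace $\psi$ by $B^2[\psi(\theta)-\psi(\theta_0)-\mu^T(\theta-\theta_0)]$, regarded as a function of $z$. By (2.2), the operations $\mathcal L_\pm$ are compatible, up to additive constants, with affine substitutions, addition of affine functions, and simultaneous rescaling of $\Psi$ and $\tau$. Hence the posterior density of $z$ is proportional to

$$\exp[(X^Tz-\Phi^K_t(z))/t] \tag{2.6}$$

on the image of $\Theta$, where $S$ and $\Phi$ are now computed from the new $\psi$. We keep this notation until Theorem 2.1 is proved.

The proof uses four lemmas.

**LEMMA 2.1.** *For every formal series $\Psi$ as above, $\mathcal L_+\mathcal L_-\Psi=\Psi$. In particular, $\mathcal L_+\Phi=S$ and $\mathcal L_+S=\psi$.*

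Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[3/2,\infty)$.

**LEMMA 2.2.** *There is an absolute $\delta_0>0$ such that the following holds. Let $R$ be holomorphic on $\mathbb B(2\rho)$, with $R(0)=0$, $\nabla R(0)=0$ and $\|\nabla^2R\|\le\delta\le\delta_0$. There are vectors $M_k(R)$, $k\ge1$, each a holomorphic function of finitely many derivatives of $R$ at zero, such that*

$$\|M_k(R)\|\le\rho\,[C(p+k)/\rho^2]^k. \tag{2.7}$$

*If $R$ is real on $\mathbb R^p$, put $W(y)=\frac12\|y\|^2+\zeta(\|y\|/\rho)R(y)$. Then $\|\nabla^2W-I\|\le C\delta\le\frac12$ on $\mathbb R^p$. For all $\tau>0$ and $m\ge1$, the mean $\bar y$ of the density proportional to $e^{-W/\tau}$ satisfies*

$$\Big\|\bar y-\sum_{1\le k<m}\tau^kM_k(R)\Big\|\le\rho\,[C\tau(p+m)/\rho^2]^m. \tag{2.8}$$

Call a series $\Psi$ *tame* if $\nabla\Psi_0(0)=0$, $\nabla^2\Psi_0(0)=I$, and $\Psi_0,\dots,\Psi_N$ extend holomorphically to $\mathbb B(c)$ with

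$$\|\nabla\Psi_k\|\le C(Cq)^k,\qquad0\le k\le N.$$

The constants in part (b) below depend only on the constants in this definition. We apply it a bounded number of times, so all constants remain absolute.

**LEMMA 2.3.** (a) *The function $\psi$ is tame, and $|\psi(z)|\le2\|z\|^2$ for $\|z\|\le\frac14$.*

(b) *Let $\Psi$ be tame. For complex $\tau$ with $|\tau|<c/q$ and for $x\in\mathbb B(c)$, the equation $\nabla\Psi^N_\tau(z)=x$ has a holomorphic solution $z=z(\tau,x)$, which is real for real arguments, and*

$$\|z(\tau,x)\|+\|\nabla^2\Psi^N_\tau(x)-I\|\le C(\|x\|+q|\tau|). \tag{2.9}$$

*Put $R_{\tau,x}(y)=\Psi^N_\tau(z+y)-\Psi^N_\tau(z)-x^Ty-\frac12y^Ty$. The functions*

$$m_\pm(\tau,x)=z(\tau,x)+\sum_{k=1}^N(\pm\tau)^kM_k(R_{\tau,x})$$

*are holomorphic and bounded by $C$, and they agree with $\nabla\mathcal L_\pm\Psi$ modulo $\tau^{N+1}$. The series $\mathcal L_\pm\Psi$ are tame.*

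**LEMMA 2.4.** *If $\varepsilon\le c$, then $P(\|X\|>10\varepsilon)\le e^{-q}$. For every $\nu\times p$ matrix $Q$ with orthonormal rows,*

$$E\big[\|Q(\nabla S^N_t(X)-X)\|;\ \|X\|\le10\varepsilon\big]\le C\varepsilon\sqrt{\nu t}.$$

*Proof of Theorem* 2.1. By Lemma 2.3, the series $S$, $\Phi$ and $\Phi^K$ are tame. Taking $x=0$ in (2.9) shows that $\nabla^2\Phi^K_t(0)$ is positive definite. The same argument applies after standardizing at any other point of $\Theta$. Therefore (2.6) is log-concave on its whole support.

Work on the event $\|X\|\le10\varepsilon$, and use the notation of Lemma 2.3 with $\Psi=\Phi^K$. The posterior mode $z_*=z(t,X)$ has norm at most $C\varepsilon$. Put $y=z-z_*$ and $\rho=\lambda\varepsilon$. The absolute constant $\lambda\ge1$ will be chosen large, and the constants of the theorem are chosen after it.

By (2.9), Lemma 2.2 applies to $R=R_{t,X}$ with $\delta=C\lambda\varepsilon$. Let $W$ be the resulting function. By (2.4), the posterior density of $y$ is proportional to $e^{-W/t}$ on $\|y\|\le\rho$.

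Both potentials are convex, and on this ball they lie between $\|y\|^2/4$ and $3\|y\|^2/4$. Outside the ball they are therefore at least $\rho\|y\|/4$. Compare the shells $j\rho<\|y\|\le(j+1)\rho$ with the ball of radius $\varepsilon$. Under either law, the probability of $\|y\|>\rho$ is at most

$$e^q\sum_{j\ge1}[(j+1)\lambda]^p\,e^{-j\lambda^2q/4}\le e^{-q}$$

for large $\lambda$. Thus the posterior is proper and is within $e^{-q}$, in total variation, of the law proportional to $e^{-W/t}$.

Let $\bar y$ be the mean of the latter law, and let $Q$ be a $\nu\times p$ matrix with orthonormal rows. Under that law, write $e^{-w}$ for the density of $u=Q(y-\bar y)/\sqrt t$. Marginalization preserves a scalar lower bound on the Hessian of a potential, by Prékopa's theorem [4]. It preserves a scalar upper bound by Hölder's inequality. Hence $\|\nabla^2w-I\|\le C\delta\le\frac12$.

The map $u\mapsto\nabla w(u)-u$ is thus $C\delta$-Lipschitz and has mean zero. Since $E\|u\|^2\le2\nu$, we obtain

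$$E\|\nabla w(u)-u\|^2\le C\delta^2\nu .$$

The Gaussian logarithmic Sobolev inequality and Pinsker's inequality now give

$$\big\|\Pi_K(Qz\in\cdot\mid X)-N_\nu(Q(z_*+\bar y),tI)\big\|_{TV}\le C\lambda\varepsilon\sqrt\nu+e^{-q}. \tag{2.10}$$

It remains to identify the centre. By (2.8) with $m=N+1$,

$$\|z_*+\bar y-m_+(t,X)\|\le\rho\,(C/\lambda^2)^{N+1}\le n^{-2}$$

for large $\lambda$, which we now fix. The function $\tau\mapsto m_+(\tau,X)-\nabla S^N_\tau(X)$ is holomorphic and bounded by $C$ on $|\tau|<c/q$. By Lemma 2.1,

$$\mathcal L_+\Phi^K=\mathcal L_+\Phi=S\pmod{\tau^{K+1}},$$

so this function has a zero of order at least $K+1$ at the origin. Schwarz's lemma yields

$$\|z_*+\bar y-\nabla S^N_t(X)\|\le n^{-2}+(C\varepsilon)^{2K+2}. \tag{2.11}$$

The total variation distance between $N_\nu(b,tI)$ and $N_\nu(b',tI)$ is at most $\|b-b'\|/\sqrt t$. Also $t\ge1/n$ and $e^{-q}\le1/n$. Combining (2.10), (2.11) and Lemma 2.4, we find

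$$E\big\|\Pi_K(Qz\in\cdot\mid X)-N_\nu(QX,tI)\big\|_{TV}\le C\sqrt\nu\,\varepsilon+\sqrt n(C\varepsilon)^{2K+2}.$$

Taking $Q=(AF^{-1}A^T)^{-1/2}AF^{-1/2}$ gives (2.5). If $K=N$ and $C\varepsilon\le e^{-1}$, the last term is at most $n^{-3/2}\le\varepsilon$. ∎

**COROLLARY 2.1.** *Assume Condition* (B) *and $B^2(p+\log n)/n\to0$, and use the prior $\Pi_N$. Equal-tailed credible intervals for $a^T\theta$ have asymptotically their nominal coverage, and the posterior median is asymptotically efficient. Both statements hold uniformly over $a\ne0$ and over $\theta_0$ satisfying* (2.4).

Indeed, the standardized summands of $a^TF^{-1}(\bar x-\mu)$ have third absolute moment at most $3B=o(\sqrt n)$. The corollary follows from Lyapunov's theorem and (2.5).

*Remark* 2.1. If $B$, $\nu$ and $K$ are fixed, the bound (2.5) tends to zero when $p=o(n^{1-1/(2K+2)})$. The flat prior thus works for $p=o(n^{1/2})$, the prior $\det F$ for $p=o(n^{3/4})$, and $\Pi_2$ for $p=o(n^{5/6})$.

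We now leave the setting (2.1). For each $n$, let $\{P_\theta:\theta\in\Theta\}$ be any dominated model for the whole sample, with $\Theta\subset\mathbb R^p$ and jointly measurable densities $f_\theta$. Let $U\subset\Theta$ be a ball of fixed radius $r_0$, and let $U'$ be the concentric ball of radius $r_0/2$. Let $F(\theta)$ be a field of positive definite matrices on $U$. In applications it is the information per observation.

*Condition* (F). The field $F$ is twice continuously differentiable. The norms of $F$, $F^{-1}$, $\partial_aF$ and $\partial_a\partial_bF$ are bounded uniformly in $n$, $\theta\in U$ and unit vectors $a,b$.

Write $\theta'$ for a draw from the posterior. We say that a sequence of priors has *property* (L) on $U$ if there are random vectors $\Delta_{n,\theta}$ such that the following hold along all sequences of points $\theta\in U$ and unit vectors $a$.

1. The bounded Lipschitz distance between the law of $a^T\Delta_{n,\theta}$ under $P_\theta$ and $N(0,a^TF(\theta)^{-1}a)$ tends to zero.
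2. The bounded Lipschitz distance between the posterior law of $\sqrt n\,a^T(\theta'-\theta)$ and $N(a^T\Delta_{n,\theta},a^TF(\theta)^{-1}a)$ tends to zero in $P_\theta$-probability.

This is a weak form of the Bernstein–von Mises theorem for linear functionals. It does not require convergence of moments. Define

$$\omega_k(\theta)=\sum_{i,j}(F(\theta)^{-1})_{ij}\,\frac{\partial F_{jk}(\theta)}{\partial\theta_i},\qquad k=1,\dots,p. \tag{2.12}$$

For the family (2.1), $\omega=\nabla\log\det F$. In general $\omega$ is not a gradient.

**THEOREM 2.2.** *Assume Condition* (F), *$p\to\infty$ and $p=O(\sqrt n)$. Suppose that some $\sigma$-finite priors $\Pi$ with $\Pi(U)<\infty$ have property* (L) *on $U$. Then*

$$\oint_\Gamma\omega^Td\theta=o(\sqrt n) \tag{2.13}$$

*for every sequence of closed polygons $\Gamma\subset U'$ with a bounded number of sides.*

*If in addition $\Pi$ has a density $\pi$ on $U$ whose logarithm is Lipschitz with constant $O(\sqrt n)$, then, uniformly in $u,u'\in U'$,*

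$$\log\pi(u')-\log\pi(u)=\int_{[u,u']}\omega^Td\theta+o(\sqrt n). \tag{2.14}$$

Put $G=F^{-1}$ and $h=\sqrt n(\theta'-\theta)$, where the data are drawn from $P_\theta$ and then $\theta'$ is drawn from the posterior. Expectations below are restricted to the event that the posterior exists, whose probability tends to one. Property (L) implies that, uniformly over $\theta\in U$ and over $a$ in any ball of fixed radius,

$$E_\theta e^{ia^Th}-e^{-a^TG(\theta)a}\to0. \tag{2.15}$$

**LEMMA 2.5.** *Under the assumptions of Theorem* 2.2,

$$h^TAh=2\operatorname{tr}(AG(\theta))+o_P(p),$$

*uniformly over $\theta\in U$ and over nonrandom matrices $A$ of bounded norm.*

*Proof of Theorem* 2.2. Put $m=\int f_\theta\,\Pi(d\theta)$. If $\theta$ is distributed according to the prior, the pair $(\theta,\theta')$ has the measure

$$\mathbb M(d\theta,d\theta')=\Pi(d\theta)\,\Pi(d\theta')\int_{0<m<\infty}\frac{f_\theta f_{\theta'}}{m},$$

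which is symmetric. We use this symmetry to compare the prior masses of nearby spherical shells.

Fix a small $r\in(0,r_0/4)$. Constants implicit in $O(\cdot)$ will not depend on $r$. Put $\kappa(s)=(1-|s|)_+$. For $u\in U'$ define

$$\rho_u(\theta)=\sqrt n\,(\|\theta-u\|^2-r^2),$$

$$\Lambda_u(\theta)=E\,\kappa\Big(\rho_u(\theta)+2(\theta-u)^T\xi+\frac{2\operatorname{tr}G(\theta)}{\sqrt n}\Big),\qquad\xi\sim N_p(0,2G(\theta)),$$

$$Z(u)=\int\kappa(\rho_u(\theta))\,\Lambda_u(\theta)\,\Pi(d\theta).$$

On the shell $|\rho_u|\le1$, the normal variable inside $\kappa$ has bounded mean and variance of order $r^2$. Hence $\lambda_r\le\Lambda_u\le1$ there for large $n$, with $\lambda_r>0$ independent of $n$.

Let $u'=u+v/\sqrt n\in U'$, where $\|v\|\le1$. For $L\ge1$ put

$$D=\frac{\sqrt n}4\,v^T[F(\theta)+F(\theta')](\theta'-\theta),\qquad J=\int\kappa(\rho_u(\theta))\,\kappa(\rho_{u'}(\theta'))\,(e^D\wedge L)\,d\mathbb M .$$

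The integrand vanishes outside $U\times U$. It is unchanged when $(\theta,u,v)$ and $(\theta',u',-v)$ are interchanged.

Fix $\theta$ with $|\rho_u(\theta)|\le1$. By Lemma 2.5,

$$\rho_{u'}(\theta')=\rho_u(\theta)+2(\theta-u)^T(h-v)+\frac{2\operatorname{tr}G(\theta)}{\sqrt n}+o_P(1).$$

Taylor's formula and the same lemma give

$$\begin{aligned}D&=\tfrac12v^TF(\theta)h+\frac{v^T(\partial_hF(\theta))h}{4\sqrt n}+O_P(p^{3/2}/n)\\&=\tfrac12v^TF(\theta)h+\frac{\omega(\theta)^Tv}{2\sqrt n}+o_P(1).\end{aligned}$$

Only two linear functionals of $h$ remain, so (2.15) allows us to replace $h$ by $\xi$ in the conditional expectation of the integrand. After this replacement, removing the truncation at $L$ costs $O(1/L)$.

The density of $N_p(v,2G)$ with respect to $N_p(0,2G)$ is $\exp(\frac12v^TF\xi-\frac14v^TFv)$. Therefore, uniformly in $u$, $v$ and $\theta$,

$$E_\theta\big[\kappa(\rho_{u'}(\theta'))(e^D\wedge L)\big]=\Lambda_u(\theta)\exp\Big[\frac{v^TF(\theta)v}4+\frac{\omega(\theta)^Tv}{2\sqrt n}\Big]+O(1/L)+o(1). \tag{2.16}$$

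Take $L=1/(r\lambda_r)$. The right side of (2.16) is then positive for large $n$. Since the posterior is absolutely continuous with respect to $\Pi$, the case $v=0$ shows that $0<Z(u)<\infty$.

By Condition (F), both $F$ and $\omega/\sqrt n$ are bounded and Lipschitz, uniformly in $n$. Integrating (2.16) against $\kappa(\rho_u)\,d\Pi$ thus gives, for large $n$,

$$\log J=\log Z(u)+\tfrac14v^TF(u)v+\tfrac12\omega(u)^T(u'-u)+O(r).$$

By symmetry, this also holds with $u,u'$ interchanged and $v$ replaced by $-v$. Subtracting the two relations, we get

$$\log Z(u')-\log Z(u)=\int_{[u,u']}\omega^Td\theta+O(r).$$

Any segment in $U'$ can be divided into $O(\sqrt n)$ such steps. Hence, for all $u,u'\in U'$,

$$\log Z(u')-\log Z(u)=\int_{[u,u']}\omega^Td\theta+O(r\sqrt n). \tag{2.17}$$

Around a closed polygon the left sides sum to zero. Letting $n\to\infty$ and then $r\to0$ proves (2.13).

Under the additional assumption, $\log Z(u)-\log\pi(u)$ is constant in $u$ up to $O(r\sqrt n+|\log\lambda_r|)$, because $\int\kappa(\rho_u)\,d\theta$ does not depend on $u$. So (2.17) also gives (2.14). ∎

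*Remark* 2.2. We do not prove that (2.13) is sufficient, and Theorem 2.2 does not treat $p/\sqrt n\to\infty$. Its role is to identify models in which no growth condition that includes $p\asymp\sqrt n$ can suffice, whatever the prior.

## 3. APPLICATION TO GAUSSIAN CONCENTRATION MODELS AND SHARPNESS OF THE GROWTH CONDITION

Suppose that we observe $n$ independent vectors from $N_d(0,\Omega^{-1})$. Let $\Omega$ range over all positive definite elements of a $p$-dimensional linear space of symmetric matrices. This includes the Gaussian graphical model of any graph, with $p$ equal to the number of vertices plus the number of edges.

A standardized linear function of the sufficient statistic is a centred Gaussian quadratic form with variance one. By hypercontractivity, its $m$th absolute moment is at most $(m-1)^m$. Thus Condition (B) holds on the whole parameter set with $B=15$.

The squared information norm of an increment $H$ is $\frac12\operatorname{tr}[(\Omega^{-1}H)^2]$. Hence (2.4) holds at every point once $q/n$ is small.

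It follows that, under the possibly improper prior $\Pi_N$, credible intervals for any nontrivial linear functional of $\Omega$ are asymptotically valid and efficient when $p/n\to0$. The convergence is uniform over graphs, functionals and true matrices. No assumption on eigenvalues, degrees or decomposability is needed.

For the multinomial family, $\pi_1$ is the uniform prior on the cell probabilities, and it makes the marginal law of the counts exactly uniform. With comparable cell probabilities, however, $B\asymp\sqrt p$. Theorem 2.1 then requires $p^2/n\to0$ and does not extend the range in [12].

We next show that the growth condition for bounded $B$ is sharp. Let $x=(D,DY)$, where $D$ is Bernoulli with success probability $P$, and $Y\sim N_{p-1}(\eta,I)$ is independent of $D$. This is an exponential family with

$$\theta=(\alpha,\eta),\qquad\alpha=\log\frac P{1-P}-\frac{\|\eta\|^2}2,\qquad\psi(\theta)=\log\big(1+e^{\alpha+\|\eta\|^2/2}\big). \tag{3.1}$$

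Let $\Theta$ be the unit ball, and let $U$ be the concentric ball of radius $\frac12$. A linear function of $x$ has the form $b_0D+b_1D\xi$, with $\xi$ standard normal. Its variance is $P(1-P)b_0^2+Pb_1^2$. Hence Condition (B) holds with bounded $B$. Condition (F) follows from this variance formula and (3.1), and $\det F=P^p(1-P)$.

**PROPOSITION 3.1.** *Consider the family* (3.1).

(a) *If $p\asymp\sqrt n$, property* (L) *fails on $U$ for Jeffreys' prior and for every prior whose log density is Lipschitz with constant $o(\sqrt n)$.*

(b) *Priors for which the left side of* (2.5) *tends to zero, uniformly over $\theta_0\in U$ and nonzero row vectors $A$, exist if and only if $p/n\to0$.*

*Proof.* The function $\log\det F$ is Lipschitz with constant $O(p)$, and it changes by an amount of order $p$ between $(0,0)$ and $(\frac15,0)$. Part (a) follows from (2.14).

Sufficiency in (b) is Theorem 2.1. Suppose that such priors exist, and that $p/n$ is bounded away from zero along a subsequence. Let $T$ be the posterior median of $\alpha$.

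Consider the points $\theta=(-\|\eta\|^2/2,\eta)$ with either $\eta=0$ or $\|\eta\|^2=n^{-1/2}$. At these points $P=\frac12$, and the first coordinate of $F^{-1}(x-\mu)$ is

$$4(D-\tfrac12)-2D\eta^T(Y-\eta).$$

Therefore the statistic $\sqrt n\,T-4\sqrt n(\bar D-\frac12)$ tends in probability to $0$ when $\eta=0$. It tends to $-\frac12$, uniformly, when $\|\eta\|^2=n^{-1/2}$.

Give $\eta$ independent coordinates equal to $\pm[\sqrt n(p-1)]^{-1/2}$ with equal probabilities. Under $\eta=0$, the likelihood ratio of this mixture has second moment

$$E\cosh^{p-1}\Big(\frac{n\bar D}{\sqrt n\,(p-1)}\Big)\le\exp\frac n{2(p-1)},$$

which is bounded along the subsequence. The mixture is therefore contiguous to the law at $\eta=0$. This contradicts the two different limits. ∎

## 4. APPLICATION TO REGRESSION WITH MANY INSTRUMENTAL VARIABLES

Suppose that we observe

$$d_i=w_i^T\eta+u_i,\qquad y_i=\beta d_i+\gamma u_i+v_i,\qquad i=1,\dots,n. \tag{4.1}$$

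The errors $u_i,v_i$ are independent standard normal. The instruments $w_i\in\mathbb R^{p-2}$ are fixed and satisfy $\sum w_iw_i^T=nI$. Here $\beta$ is the effect of the regressor and $\gamma$ measures its endogeneity.

This is a curved exponential family with parameter $\theta=(\beta,\gamma,\eta)$. Let $U$ be the ball of radius $\frac12$ about $(0,0,\eta_0)$, where $\|\eta_0\|=1$. The instruments are thus strong throughout $U$.

**PROPOSITION 4.1.** *Consider the model* (4.1), *with $F$ the information per observation.*

(a) *If $p\asymp\sqrt n$, no sequence of $\sigma$-finite priors that are finite on $U$ has property* (L) *on $U$.*

(b) *If $p/n\to0$, there is an estimator $\hat\theta$ such that $a^T\hat\theta$ is asymptotically normal and efficient, uniformly over $\theta\in U$ and unit vectors $a$.*

*Proof.* Put $\xi_0=n^{-1/2}\sum u_iv_i$, $\xi_1=n^{-1/2}\sum w_iu_i$ and $\xi_2=n^{-1/2}\sum w_iv_i$. The score divided by $\sqrt n$, and its covariance matrix, are

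$$s=\begin{pmatrix}\eta^T\xi_2+\xi_0\\ \xi_0\\ \xi_1-\gamma\xi_2\end{pmatrix},\qquad F=\begin{pmatrix}1+\|\eta\|^2&1&-\gamma\eta^T\\1&1&0\\-\gamma\eta&0&(1+\gamma^2)I\end{pmatrix}.$$

The quadratic form of $F$ at $(b,g,w)$ is $(b+g)^2+\|b\eta-\gamma w\|^2+\|w\|^2$. Since $\|\eta\|\ge\frac12$ on $U$, Condition (F) holds.

The lower right block of $F^{-1}$ differs from $(1+\gamma^2)^{-1}I$ by a bounded matrix of rank at most two. Hence (2.12) gives

$$\omega_\beta=-\frac{p\gamma}{1+\gamma^2}+O(1),\qquad\omega_\gamma=0 .$$

Around the square $0\le\beta,\gamma\le\frac18$, $\eta=\eta_0$, the circulation has absolute value $p/65+O(1)$. This violates (2.13) and proves (a).

For (b), put $\tilde\eta=n^{-1}\sum w_id_i$ and $\tilde\Gamma=n^{-1}\sum w_iy_i$. Then

$$\tilde\eta=\eta+\xi_1/\sqrt n,\qquad\tilde\Gamma=\beta\tilde\eta+(\gamma\xi_1+\xi_2)/\sqrt n .$$

Let $\hat\delta$ be the coefficient of $d_i$ in the least squares regression of $y_i$ on $(d_i,w_i)$. We have

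$$\sqrt n(\hat\delta-\beta-\gamma)=\frac{\xi_0-\xi_1^T\xi_2/\sqrt n}{n^{-1}(\sum u_i^2-\|\xi_1\|^2)}=\xi_0+o_P(1).$$

The middle expression is independent of $(\xi_1,\xi_2)$ and is asymptotically standard normal. Following the bias correction of Nagar [15], define

$$\hat\beta=\frac{\tilde\eta^T\tilde\Gamma-(p-2)\hat\delta/n}{\|\tilde\eta\|^2-(p-2)/n},\qquad\hat\gamma=\hat\delta-\hat\beta,\qquad\hat\eta=\tilde\eta-\frac{\hat\gamma}{1+\hat\gamma^2}(\tilde\Gamma-\hat\beta\tilde\eta).$$

Both $\|\xi_1\|^2-(p-2)$ and $\xi_1^T\xi_2$ are $O_P(\sqrt p)$. Therefore $\sqrt n(\hat\beta-\beta)=b+o_P(1)$, where $b=\eta^T(\gamma\xi_1+\xi_2)/\|\eta\|^2$. Substitution gives, uniformly in $\theta$ and $a$,

$$\sqrt n\,a^T(\hat\theta-\theta)=a^T\Delta+o_P(1),\qquad\Delta=\Big(b,\ \xi_0-b,\ \frac{\xi_1-\gamma\xi_2+\gamma b\eta}{1+\gamma^2}\Big).$$

Direct multiplication shows that $F\Delta=s$, which proves (b). ∎

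Since also $\|\hat\theta-\theta\|=O_P(\sqrt{p/n})$, the random law $N_p(\hat\theta,F(\hat\theta)^{-1}/n)$ has the behaviour that property (L) asks of a posterior. When $p\asymp\sqrt n$, no prior reproduces this behaviour. Hierarchical priors such as those of Chamberlain and Imbens [6] are designed to improve inference on $\beta$. Proposition 4.1 shows that in this range no such device can succeed for all linear functionals at once.

## APPENDIX: PROOF OF THE LEMMAS

*Proof of Lemma* 2.1. In this proof the dimension is fixed. Truncate $\Psi$ at an arbitrarily high order, and write $e^{-\Psi/\tau}=e^{-\Psi_0/\tau}a_\tau$, with $a_\tau$ smooth at $\tau=0$. Laplace's method gives

$$(2\pi\tau)^{-p/2}\int e^{(x^T\theta-\Psi_0(\theta))/\tau}\chi(\theta)a_\tau(\theta)\,d\theta\sim e^{\Psi_0^*(x)/\tau}\sum_j\tau^jb_j(x). \tag{A.1}$$

Where $\chi=1$ near the critical point, the right side is the formal expression $\exp(\mathcal L_+\Psi(x)/\tau)$.

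The stationary phase theorem [11, Theorems 7.7.5 and 7.7.6] covers both real and oscillatory exponents with one formula. It shows that (A.1) also holds as $\tau\to0$ along the imaginary axis, with the same coefficients and locally uniformly in $x$.

For imaginary $\tau$, the integral is the Fourier transform of a smooth function with compact support. Away from $\nabla\Psi_0(\operatorname{supp}\chi)$, integration by parts bounds it by a constant times any prescribed power of $|\tau|/(1+\|x\|)$. We may therefore insert (A.1) in Fourier's inversion formula.

A second application of stationary phase, now with $-\tau$ in place of $\tau$, gives

$$e^{-\Psi/\tau}=e^{-\mathcal L_-\mathcal L_+\Psi/\tau}$$

as formal expansions. The normalizing constants match because $(2\pi\tau)^{-p/2}(-2\pi\tau)^{-p/2}=(2\pi|\tau|)^{-p}$. Thus $\mathcal L_-\mathcal L_+$ is the identity. The substitution $\tau\mapsto-\tau$ interchanges the two operations, which proves the lemma. ∎

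*Proof of Lemma* 2.2. The bounds $|R(y)|\le\delta\|y\|^2/2$ and $\|\nabla R(y)\|\le\delta\|y\|$ give the assertion on $\nabla^2W$.

Write $\nabla R(y)=\sum_{l\ge1}H_l(y,\dots,y)$, with $H_l$ symmetric and multilinear. In the real case put $H(y)=\nabla W(y)-y$. Rescaling $y$ and $\tau$, we may assume that $\rho=4$. Cauchy's estimate gives $\|H_l(y,\dots,y)\|\le2(\|y\|/4)^l$. Polarization costs at most a factor $e^l$, so

$$\|H_1\|\le\tfrac12,\qquad\|H_l\|\le1\quad(l\ge2).$$

In the real case we also have, for all $y\in\mathbb R^p$ and $j\ge2$,

$$\Big\|H(y)-\sum_{l<j}H_l(y,\dots,y)\Big\|\le\|y\|^j. \tag{A.2}$$

For $\|y\|\le2$ this follows by summing the Taylor tail. For $\|y\|>2$, use $\|H(y)\|\le\|y\|/2$ and bound the terms separately. Both arguments give the bound $4(\|y\|/2)^j$.

Let $V(s)$, $s\in\mathbb R$, be the stationary Ornstein–Uhlenbeck process with drift $-V$ and marginal law $N_p(0,I)$. For a process $f$, put

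$$\mathcal Kf(s)=\int_0^\infty e^{-u}f(s-u)\,du,\qquad\|f\|_r=\sup_s(E\|f(s)\|^r)^{1/r}.$$

For $r\ge1$, the operator $\mathcal K$ has norm at most one. Hence $(I+\mathcal KH_1)^{-1}$ has norm at most two. Define processes $Y_j$ by

$$(I+\mathcal KH_1)Y_1=V,\qquad(I+\mathcal KH_1)Y_j=-\mathcal K\sum_{l=2}^j\ \sum_{j_1+\dots+j_l=j}H_l(Y_{j_1},\dots,Y_{j_l}),$$

where all indices $j_i$ are positive. Set $M_k(R)=EY_{2k}(0)$. The Neumann series shows that this is holomorphic in $H_1,\dots,H_{2k}$. The symmetry $V\mapsto-V$ shows that $EY_j(0)=0$ for odd $j$.

In the real case put $\sigma=\sqrt\tau$. Since $H$ is $\frac12$-Lipschitz, the equation

$$Y=\sigma V-\mathcal KH(Y)$$

has a unique solution with finite moment norms, and $\|Y\|_r\le2\sigma\|V\|_r$. It is the stationary diffusion with drift $-\nabla W$ and diffusion coefficient $\sqrt{2\tau}$. Its marginal density is therefore proportional to $e^{-W/\tau}$, and $EY(0)=\bar y$.

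Put $Z_j=Y-\sum_{i<j}\sigma^iY_i$, so that $Z_1=Y$. We claim that, for $l\le j$, the difference

$$Y^{\otimes l}-\sum_{j_1+\dots+j_l<j}\sigma^{j_1}Y_{j_1}\otimes\dots\otimes\sigma^{j_l}Y_{j_l} \tag{A.3}$$

is a sum with one term for each composition $j_1+\dots+j_l=j$. In that term, the $i$th factor is either $\sigma^{j_i}Y_{j_i}$ or $Z_{j_i}$. To see this, write the first factor as $\sum_{i\le j-l}\sigma^iY_i+Z_{j-l+1}$ and use induction on $l$.

For $1\le j\le2m$, let

$$b_j=\max\big(\sigma^j\|Y_j\|_{2m/j},\ \|Z_j\|_{2m/j}\big).$$

Subtract from the equation for $Y$ the equations for $\sigma^iY_i$, $i<j$. By (A.2), (A.3) and Hölder's inequality,

$$b_1\le2\sigma\sqrt{p+2m},\qquad b_j\le2\sum_{l=2}^j\ \sum_{j_1+\dots+j_l=j}b_{j_1}\cdots b_{j_l}.$$

The corresponding recursion with equality is solved by the Taylor coefficients of the solution of $w=u+2w^2/(1-w)$ that vanishes at $u=0$. That solution is analytic near zero. Consequently

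$$b_j\le\big(C\sigma\sqrt{p+2m}\big)^j .$$

Taking $j=2m$ proves (2.8). For complex $R$, the same recursion applies to the $Y_j$ alone, with $\sigma=1$. Taking $m=k$ proves (2.7). ∎

*Proof of Lemma* 2.3. Put $V=F^{-1/2}(x_1-\mu)$, so that $\psi(z)=B^2\log Ee^{z^TV/B}$. Apply Condition (B) to the real and imaginary parts of $z$. For $\|z\|\le\frac14$,

$$\big|Ee^{z^TV/B}-1\big|\le\frac1{2B^2}\sum_{m\ge2}(\sqrt2\|z\|)^m\le\frac{1.6\|z\|^2}{B^2}\le0.1 .$$

Taking logarithms and applying Cauchy's estimates proves (a).

For (b), tameness gives $\|\nabla\Psi^N_\tau-\nabla\Psi_0\|\le Cq|\tau|$ when $|\tau|<c/q$. Cauchy's estimates on a smaller ball give the Hessian bound in (2.9).

For small $\|x\|$ and $q|\tau|$, the map $z\mapsto x+z-\nabla\Psi^N_\tau(z)$ is therefore a contraction of a ball of small absolute radius. Its fixed point has all the stated properties.

After decreasing $c$, Lemma 2.2 applies to $R_{\tau,x}$ with an absolute $\rho$. By (2.7), $\|M_k(R_{\tau,x})\|\le(Cq)^k$ for $k\le N$. Decreasing $c$ once more, we find that $m_\pm$ are holomorphic and bounded.

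The gradient of the left side of (2.2) is the mean of the normalized integrand. Comparing its expansion with (2.8), we obtain, for real $\tau$ and $x$,

$$\nabla L_0\Psi^N_\tau(x)=z(\tau,x),\qquad\nabla L_k\Psi^N_\tau(x)=M_k(R_{\tau,x})\quad(k\ge1).$$

Hence $m_\pm=\nabla\mathcal L_\pm\Psi$ modulo $\tau^{N+1}$.

Cauchy's estimate in $\tau$ bounds the $k$th coefficient of $m_\pm$ by $C(Cq)^k$. Each coefficient of order at most $N$ is holomorphic in $x$ and is a gradient on the real ball. It is therefore a gradient on the complex ball. Finally, $\Psi_0^*$ has zero gradient and identity Hessian at the origin. This proves tameness. ∎

*Proof of Lemma* 2.4. Keep the family, $N$ and $q$ fixed. For any sample size $n'$, let $X_\tau$ be the standardized sample mean, indexed by $\tau=B^2/n'$. Thus $X=X_t$, and $Ee^{z^TX_\tau/\tau}=e^{\psi(z)/\tau}$.

Suppose that $q\tau\le1/16$. Apply Lemma 2.3(a) with $\|z\|=\sqrt{q\tau}$, in the directions of a $\frac12$-net of the unit sphere with at most $5^p$ points. This gives

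$$E\exp\big(\tfrac12\sqrt{q/\tau}\,\|X_\tau\|\big)\le5^pe^{2q}\le e^{4q}.$$

The tail bound of the lemma follows, and so does

$$(E\|X_\tau\|^m)^{1/m}\le C\sqrt{q\tau},\qquad1\le m\le8q. \tag{A.4}$$

Let $g_\tau(x)$ be the Taylor polynomial of degree $2N$ of $\nabla S^N_\tau(x)$ at $x=0$. By tameness, for $|\tau|<c/q$ its homogeneous part of degree $m$ has norm at most $C(C\|x\|)^m$. Moreover,

$$\|\nabla S^N_t(x)-g_t(x)\|\le(C\varepsilon)^{2N+1}\le n^{-2}\qquad\text{for }\|x\|\le10\varepsilon. \tag{A.5}$$

We estimate the mean and the variance of $g_t(X)-X$.

*The mean.* The $m$th cumulant of $X_\tau$ is $\tau^{m-1}\nabla^m\psi(0)$. Hence $Eg_\tau(X_\tau)=b(\tau)$ for a vector polynomial $b$ of degree at most $3N$.

We claim that $\tau^{N+1}$ divides $b$. This is an algebraic statement, so we may let $\tau\downarrow0$ with the dimension fixed. Let $X'_\tau$ have density proportional to $\chi\exp(-S^N_\tau/\tau)$, with $\chi$ a cutoff at the origin.

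Since $\mathcal L_+S=\psi$, termwise differentiation of (2.2) shows that the cumulants of $X'_\tau$ are $\tau^{m-1}\nabla^m\psi(0)+O(\tau^{N+1})$. Also $E\|X'_\tau\|^{2N+1}=O(\tau^{N+1/2})$. Therefore

$$b(\tau)=E\nabla S^N_\tau(X'_\tau)+O(\tau^{N+1/2}).$$

Integration by parts shows that the expectation on the right is exponentially small. This proves the claim.

Write $b(\tau)=\tau^{N+1}\tilde b(\tau)$, where $\tilde b$ has degree at most $2N-1$. By (A.4), there is an absolute $c_1\in(0,1)$ such that $\|b(\tau)\|\le C$ whenever $\tau=B^2/n'\le c_1/q$.

Let $n_0$ be the least multiple of $N$ that is at least $B^2q/c_1$. Put $\tau_0=B^2/n_0$, so that $c_1/(2q)\le\tau_0\le c_1/q$. The points

$$\tau_i=\frac{\tau_0}{1+i/N},\qquad0\le i\le2N-1,$$

correspond to integer sample sizes. They lie in $[\tau_0/3,\tau_0]$ and are at least $\tau_0/(9N)$ apart. Since $t\le\tau_0$, Lagrange interpolation of $\tilde b$ at these points gives

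$$\|Eg_t(X)\|\le C\Big(\frac{3t}{\tau_0}\Big)^{N+1}\sum_{i=0}^{2N-1}\frac{(9N)^{2N-1}}{i!\,(2N-1-i)!}\le(C\varepsilon)^{2N+2}\le n^{-2}. \tag{A.6}$$

*The variance.* Fix a unit vector $a$ and put $f(x)=a^T(g_t(x)-x)$. Tameness and the bounds on the homogeneous parts give

$$\|\nabla f(0)\|\le C\varepsilon^2,\qquad\|\nabla^2f(x)\|\le C\big(1+(C\|x\|)^{2N}\big).$$

Write $X=X^-+\xi$, where $\xi=Bn^{-1}F^{-1/2}(x_n-\mu)$ is independent of $X^-$. By Jensen's inequality, (A.4) also holds for $X^-$. We have $nE\xi\xi^T=tI$, and Condition (B) gives

$$nE\|\xi\|^4\le12B^6p^2/n^3\le12t\varepsilon^4 .$$

Apply the Efron–Stein inequality and then Taylor's formula at $X^-$. In the term of highest degree, use $\|\xi\|\le\|X\|+\|X^-\|$. The result is

$$\begin{aligned}\operatorname{Var}f(X)&\le nE[f(X)-f(X^-)]^2\\&\le2tE\|\nabla f(X^-)\|^2+CnE\|\xi\|^4+n(C\varepsilon)^{4N+4}\le Ct\varepsilon^2 .\end{aligned}$$

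Sum this bound over the rows of $Q$. Since $EX=0$ and $n^{-2}\le\varepsilon\sqrt t$, the lemma follows from (A.5) and (A.6). ∎

*Proof of Lemma* 2.5. Taking the symmetric part and splitting it, we may assume that $A$ is positive semidefinite. Let $\xi$ be an independent standard normal vector, and put $a=\sqrt{s/p}\,A^{1/2}\xi$ for $s=1,2$.

Since $p\to\infty$, the norm of $a$ is bounded by a constant with probability tending to one, and $a^TGa-s\operatorname{tr}(AG)/p\to0$ in probability. Averaging (2.15) over $\xi$ gives

$$E_\theta\exp\Big(-\frac{s\,h^TAh}{2p}\Big)-\exp\Big(-\frac{s\operatorname{tr}(AG)}p\Big)\to0,\qquad s=1,2.$$

Thus $\exp(-h^TAh/(2p))-\exp(-\operatorname{tr}(AG)/p)$ tends to zero in mean square. The second exponential is bounded away from zero, so taking logarithms completes the proof. ∎
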